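# Equivalence of Linear Programming and Basis Pursuit with a Fixed Sensing Matrix

Claude

*Autonomous unpublished manuscript*

We prove that every rational linear program of size $s$ can be encoded in the right-hand side of a single Basis Pursuit problem whose matrix does not depend on the program. The matrix can be the dictionary of spikes and Walsh functions in dimension $O(s\log^2 s)$, and the reduction then takes nearly linear time. It can also be chosen close to any prescribed rational $m\times n$ matrix of rank $m$, provided that $\min\{m,n-m\}$ is large compared with $s\log^2 s$. In particular, it can have the restricted isometry property of optimal order.

## 1 Introduction

Basis Pursuit [2] is the problem

$$\min\ \|x\|_1\quad\text{s.t.}\quad \Phi x=b,\tag{P$_1$}$$

where $\Phi$ has full row rank. It is a special linear program (LP). Tillmann [1, Theorem 2.2] proved the converse: every rational LP that is feasible and bounded reduces to (P$_1$) in polynomial time, and the other cases can be detected as well. His reduction writes the LP into $\Phi$, increases the encoding length polynomially, and obtains the LP solution from the dual of (P$_1$).

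In compressed sensing, however, only $b$ varies. The matrix is fixed in advance and is chosen to be incoherent, or nearly isometric on sparse vectors. We show that the equivalence survives these restrictions.

- **An explicit matrix.** A rational LP of size $s$ reduces in $O(s\log^3 s)$ operations to (P$_1$) with $\Phi=(I,H_N)$, where $H_N$ is the orthogonal Walsh–Hadamard matrix of order $N=O(s\log^2 s)$. The entries of $b$ have $O(\log s)$ bits.
- **A matrix near any given one.** Let $\Psi\in\mathbb Q^{m\times n}$ have rank $m$, and let $p=\min\{m,n-m\}$ exceed a constant multiple of $s\log^2 s$. Then there is one matrix $\Phi$ with $\|\Phi-\Psi\|_2=O\big(\sqrt{s\log^2 s/p}\,\big)\|\Psi\|_2$ for which (P$_1$) encodes all rational LPs of size at most $s$ in its right-hand side.

In both cases any exact primal optimal solution of (P$_1$) solves the LP or certifies that it is infeasible or unbounded. For the first matrix we also bound the effect of inexact solutions.

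### 1.1 Related Work

Reductions from LP to $\ell_1$-regression go back to Bartels, Conn and Sinclair [3]. Vaserstein [4] gave one, via matrix games, that increases the dimensions only linearly. We borrow his device of enforcing an interval constraint by two absolute values. In [1, 3, 4] the matrix depends on the LP.

Strongly polynomial algorithms for LP have recently been announced (see [6]). Adler and von Stengel [5] observe that reductions from LP should therefore obey tighter resource bounds than polynomial time. The homogeneous system in our proof of Theorem 2.2 is essentially the one in [5, Section 5].

Itai [7] reduced LP to two-commodity flow, and Ding, Kyng and Zhang [8] made this reduction nearly linear and stable. Průša and Werner [9] reduced LP in linear time to optimization over local marginal polytopes. In these results the underlying graph depends on the LP. Lemma 2.3 is a variant of the binary expansion technique used in this line of work.

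The closest result with a fixed matrix is due to De Loera and Onn [10]: every rational polytope can be represented as a three-way transportation polytope with prescribed line sums. The line sums determine the sum of all entries, so this already yields matrices of polynomial size for which (P$_1$) encodes arbitrary polytopes in $b$. Those matrices have kernel vectors with eight nonzero entries and are thus unsuitable for sparse recovery. To our knowledge, no such encoding has been published for the dictionary $(I,H_N)$ or for restricted isometries, nor one of nearly linear size for any fixed Basis Pursuit matrix.

Our proofs use several classical tools: permutation networks [11, 12], which serve as programmable wiring in the spirit of universal circuits [13]; Dirac combs [14]; bent functions [15]; and the barrier method of Batson, Spielman and Srivastava [16], which Youssef [17] applied to column selection.

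### 1.2 Notation & Preliminaries

For an integer $z$ let $\langle z\rangle:=1+\lceil\log_2(|z|+1)\rceil$. For a reduced fraction we add the values for numerator and denominator, and for a vector we add those of its entries. Input matrices are given as lists of nonzero entries. The *size* of a matrix is the number of its rows and columns plus the sum of $\langle\cdot\rangle$ over its nonzero entries. This is at most a constant multiple of the encoding length used in [1]. An *operation* acts on words of $O(\log s)$ bits, where $s\ge2$ bounds the input size.

The size of a system $Cw\le d$ is that of $(C,d)$. With such a system we associate the polytope

$$P:=\{\,w\in[0,1]^\nu : Cw\le d\,\},\tag{1}$$

and we let $\Lambda\ge1$ bound the absolute values of all numerators and denominators in $(C,d)$.

**Definition 1.1** *A matrix $\Phi$ is $s$-universal if for every rational system $Cw\le d$ of size at most $s$ there are a vector $b$, a number $\theta$ and indices $j_1,\dots,j_\nu$ such that*

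1. *$\|x\|_1\ge\theta$ whenever $\Phi x=b$, and*
2. *$w(x):=\frac12(x_{j_1},\dots,x_{j_\nu})$ maps $\{x:\Phi x=b,\ \|x\|_1=\theta\}$ bijectively onto $P$.*

Thus $P\ne\emptyset$ if and only if (P$_1$) has optimal value $\theta$. In that case the set of optimal solutions is an affine copy of $P$.

**Lemma 1.2** *If a system $Cw\le d$ of size $s$ has a nonnegative solution, then it has one with entries in $[0,2^s]$.*

*Proof.* Multiply each row of $(C,d)$ by the product of its denominators. A row with nonzero entries $p_j/q_j$ then has $\ell_1$-norm at most $\prod_j(1+|p_j|)q_j\le 2^{\sum_j\langle p_j/q_j\rangle}$. A determinant is bounded by the product of the $\ell_1$-norms of its rows. Now apply Cramer's rule to a vertex of $\{w\ge0:Cw\le d\}$. □

For $f:\mathbb F_2^k\to\mathbb R$ put $\hat f(y):=\sum_z(-1)^{y\cdot z}f(z)$. If $N=2^k$ is a power of four, then $H_Nf:=N^{-1/2}\hat f$ defines a rational, symmetric, orthogonal matrix. It can be applied with $O(N\log N)$ arithmetic steps, and $H_{NN'}=H_N\otimes H_{N'}$.

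**Lemma 1.3** *Let $Y\subseteq\mathbb F_2^k$ be a subgroup, $e\in\mathbb F_2^k$ and $\sigma=\pm1$.*

1. *$f$ is constant on each coset of $Y$ if and only if $\hat f$ vanishes outside $Y^\perp$.*
2. *$f$ sums to zero on each coset of $Y$ if and only if $\hat f$ vanishes on $Y^\perp$.*
3. *$f(z+e)=\sigma f(z)$ for all $z$ if and only if $\hat f(y)=0$ whenever $(-1)^{y\cdot e}\ne\sigma$.*

*Proof.* Averaging over cosets of $Y$ multiplies $\hat f$ by the indicator function of $Y^\perp$. Translation by $e$ multiplies $\hat f(y)$ by $(-1)^{y\cdot e}$. □

The next lemma states the rearrangeability of the Beneš network [11, 12].

**Lemma 1.4** *Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb F_2^k$ and $D:=2k-1$. For every permutation $\pi$ of $\mathbb F_2^k$ one can compute, in $O(k2^k)$ steps, permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_D=\pi$ with*

$$\pi_{t-1}(a)+\pi_t(a)\in\{0,\ e_{\min\{t,2k-t\}}\}\qquad\text{for all }a\in\mathbb F_2^k,\ 1\le t\le D.$$

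Finally, we need a column selection bound. The proof is the upper barrier argument of [16, 17].

**Lemma 1.5** *Let $v_1,\dots,v_p$ lie in a Euclidean space of dimension $\mu\ge1$, with $\sum_jv_jv_j^\top\preceq I$. For every integer $1\le t\le p/2$ there is a set $T$ of $t$ indices with $\sum_{j\in T}v_jv_j^\top\preceq\frac{4(\mu+t)}{p}I$. For rational vectors it can be found in polynomial time.*

*Proof.* Start with $B=0$ and $u=4\mu/p$. We maintain $B\prec uI$ and $\operatorname{tr}(uI-B)^{-1}\le p/4$. In each step put $u':=u+4/p$ and $G:=(u'I-B)^{-1}$. Comparing eigenvalues gives

$$\Delta:=\operatorname{tr}(uI-B)^{-1}-\operatorname{tr}G\ \ge\ \tfrac4p\operatorname{tr}G^2 .$$

Hence $\sum_jv_j^\top(G^2/\Delta+G)v_j\le p/4+p/4$. At least $p/2$ vectors are unused, so one of them satisfies $v^\top(G^2/\Delta+G)v\le1$. Then $v^\top Gv<1$, so $B+vv^\top\prec u'I$. The Sherman–Morrison formula gives

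$$\operatorname{tr}(u'I-B-vv^\top)^{-1}=\operatorname{tr}G+\frac{v^\top G^2v}{1-v^\top Gv}\le\operatorname{tr}G+\Delta\le\frac p4 .$$

Replace $(B,u)$ by $(B+vv^\top,u')$, and stop after $t$ steps. □

## 2 The Reduction

Let $A$, $\beta$ and $c$ be rational, and consider

$$\max\ c^\top\xi\quad\text{s.t.}\quad A\xi\le\beta,\ \xi\ge0.\tag{LP}$$

Its size is that of $\left(\begin{smallmatrix}A&\beta\\c^\top&0\end{smallmatrix}\right)$. We assume neither feasibility nor boundedness.

**Theorem 2.1** *For every integer $s\ge2$ there is a power of four $K=K(s)=O(s\log^2s)$ with the following properties.*

**(a)** *For $N=64K$, the matrix $\Phi=(I,H_N)$ is $s$-universal. The data in Definition 1.1 can be computed in $O(s\log^3s)$ operations, and the entries of $b$ have $O(\log s)$ bits. If $\Phi x=b$ and $\|x\|_1\le\theta+\varepsilon$, then $w(x)$ violates each inequality in (1) by at most $(s\Lambda)^{O(1)}\varepsilon$.*

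**(b)** *Let $\Psi\in\mathbb Q^{m\times n}$ have rank $m$, and let $p:=\min\{m,n-m\}\ge6K$. Let $\kappa\in\mathbb Q$ bound the spectral norm of every $m$-column submatrix of $\Psi$. Then one can compute from $\Psi,\kappa,s$, in polynomial time, an $s$-universal matrix $\Phi\in\mathbb Q^{m\times n}$ of rank $m$ with*

$$\|\Phi-\Psi\|_2\le11\,\kappa\sqrt{K/p}.$$

*After this preprocessing, computing $b$ for a given system takes $O(s\log^3s)$ operations and one matrix–vector product with $\Phi$.*

**Theorem 2.2** *There is an absolute constant $\gamma$ such that the following holds. If $\Phi$ is $\gamma s$-universal, then for every* (LP) *of size at most $s$ there is a vector $b$ such that each optimal solution of* (P$_1$) *yields one of the following, by reading off coordinates and performing at most $s$ divisions:*

- *an optimal primal-dual pair for* (LP);
- *a Farkas certificate of infeasibility;*
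- *a feasible point and an improving ray.*

*For the matrices of Theorem 2.1, the cost of computing $b$ is as stated there. In particular,* (LP) *reduces in $O(s\log^3 s)$ operations to* (P$_1$) *with $\Phi=(I,H_N)$ and $N=O(s\log^2s)$. Conversely, the latter problem is an LP of size $O(N\log N+\langle b\rangle)$.*

*Proof of Theorem 2.2 from Theorem 2.1.* For $\eta>0$ let $\Sigma(c,\eta)$ be the system

$$\xi,\zeta,\tau\ge0,\qquad A\xi\le\tau\beta,\qquad A^\top\zeta\ge\tau c,\qquad\beta^\top\zeta\le c^\top\xi,\qquad\tau+c^\top\xi-\beta^\top\zeta\ge\eta .$$

The system $\Sigma(c,1)$ always has a solution. If (LP) has an optimum, take an optimal primal-dual pair and $\tau=1$. If it is infeasible, take a Farkas vector $\zeta$ with $\beta^\top\zeta=-1$ and $(\xi,\tau)=0$. If it is unbounded, take a ray $\xi$ with $c^\top\xi=1$ and $(\zeta,\tau)=0$.

Let $s'=O(s)$ bound the sizes of $\Sigma(c,1)$ and $\Sigma(0,1)$. By Lemma 1.2 and scaling, $\Sigma(c,2^{-s'})$ and $\Sigma(0,2^{-s'})$ both have solutions in the unit cube. Write them in separate variables $(\xi,\zeta,\tau)$ and $(\xi',\zeta',\tau')$. Together they define a nonempty polytope (1) of size $O(s)$, which we encode by Definition 1.1. Every optimal solution of (P$_1$) gives a point of this polytope, and there are three cases.

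- If $\tau'=0$, then $\zeta'\ge0$, $A^\top\zeta'\ge0$ and $\beta^\top\zeta'<0$. So (LP) is infeasible.
- If $\tau',\tau>0$, then $\xi/\tau$ and $\zeta/\tau$ are primal and dual feasible, and they are optimal by weak duality.
- If $\tau'>0=\tau$, then $\xi'/\tau'$ is feasible. As $\zeta\ge0$ and $A^\top\zeta\ge0$, this implies $\beta^\top\zeta\ge0$. Hence $c^\top\xi>0$, while $\xi\ge0$ and $A\xi\le0$.

For the converse, split the variables into positive and negative parts and introduce variables for the intermediate values of the fast Walsh transform. The factor $N^{-1/2}$ is realized by halving at every second stage. □

To prove Theorem 2.1, we first remove the numerical coefficients from the system. We then encode what remains by interval constraints on a vector and its Walsh transform. Both parts of the theorem follow from this encoding.

**Lemma 2.3** *From a system of size at most $s$ one can compute, in $O(s\log s)$ operations, a system*

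$$E\omega=0,\qquad\omega^-\le\omega\le\omega^+\tag{2}$$

*with the following properties. The matrix $E$ is integral and has $O(s)$ rows and columns, each of $\ell_1$-norm at most $4$. The bounds are integers in $[-2s,2s]$, and the first $\nu$ variables have bounds $[0,1]$. Projection to these variables maps the solution set of (2) bijectively onto $P$. If $\omega$ violates each constraint in (2) by at most $\delta$, then its projection violates each inequality in (1) by $O(s^3\Lambda^2)\delta$.*

*Proof.* Add a variable $w_0$ with bounds $[1,1]$, and write the nontrivial inequalities as $\sum_j(p_{ij}/q_{ij})w_j\le0$ with $q_{ij}>0$. For each nonzero coefficient introduce $u_{ij}\in[0,1]$, and replace the inequality by

$$q_{ij}u_{ij}-w_j=0\quad\text{for all these }j,\qquad\sum_jp_{ij}u_{ij}\le0.\tag{3}$$

Each row of (3) has an integral left-hand side $\sum_ja_jy_j$ with at most $s$ terms and variables $y_j\in[0,1]$. Let $L$ be the number of binary digits of $\max_j|a_j|$. We evaluate the row with an accumulator that starts at $0$. For $e=0,\dots,L-1$, halve the accumulator, and then add $\operatorname{sign}(a_j)y_j$ for each $j$ such that digit $e$ of $|a_j|$ equals $1$, one term at a time.

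Each step introduces a variable $\alpha'$ and an equation $2\alpha'-\alpha=0$ or $\alpha'-\alpha\mp y_j=0$. The final value is $2^{1-L}\sum_ja_jy_j$, and all values lie in $[-2s,2s]$. Give the initial variable the bounds $[0,0]$. Give the final variable the bounds $[0,0]$ or $[-2s,0]$, according to the type of the row, and all others $[-2s,2s]$. There are $O(s)$ steps in total.

Lastly, replace each $w_j$ and each $u_{ij}$ by a chain of copies, one per occurrence (and at least one), and equate consecutive copies. Now every row and column has $\ell_1$-norm at most $3$. All auxiliary variables are determined by $w$, and they satisfy their bounds if $w\in P$. Conversely, (2) implies (3) and hence $w\in P$.

Suppose that the constraints hold up to $\delta$. Copies of a variable then differ by $O(s)\delta$. Halving does not amplify errors, so each final accumulator is correct up to $O(s^2)\delta$. Since $2^{L-1}\le\Lambda$, the rows of (3) hold up to $O(s^2\Lambda)\delta$. Eliminating the $u_{ij}$ and $w_0$ costs a further factor $O(s\Lambda)$. □

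**Proposition 2.4** *For every $s\ge2$ there are a power of four $K=O(s\log^2s)$ and an integer $M=s^{O(1)}$ such that the following holds. From a system of size at most $s$ one can compute, in $O(K\log K)$ operations, integer vectors $\ell\le r$ and $\ell'\le r'$ in $[-M,M]^K$ and indices $i_1,\dots,i_\nu$ with $\ell_{i_1}=\dots=\ell_{i_\nu}=0$, such that $h\mapsto\frac12(h_{i_1},\dots,h_{i_\nu})$ maps*

$$Q:=\{\,h\in\mathbb R^K:\ \ell\le h\le r,\ \ \ell'\le H_Kh\le r'\,\}$$

*bijectively onto $P$. If $h$ violates each inequality of $Q$ by at most $\varepsilon$, then its image violates each inequality in (1) by at most $(s\Lambda)^{O(1)}\varepsilon$.*

*Proof.* **Wires.** Choose an odd $k\ge3$, depending only on $s$, such that $2^k=\Theta(s)$ and $2^{k-2}$ bounds the numbers of rows and columns in Lemma 2.3. Add variables fixed to zero and equations $0=0$, so that variables and equations are both indexed by $\mathbb F_2^{k-2}$.

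For $a\in\mathbb F_2^k$ let $\bar a$ denote its first $k-2$ coordinates. We regard the four vectors $a$ with $\bar a=v$ as the slots of variable $v$, and likewise for equations. Split each entry of $E$ into summands $\pm1$, and give each summand its own slot of its variable and its own slot of its equation. Match the remaining slots arbitrarily, with coefficient $0$. This gives a permutation $\pi$ of $\mathbb F_2^k$ and coefficients $\sigma_a\in\{0,\pm1\}$ such that $E\omega=0$ reads

$$\sum_{a:\ \overline{\pi(a)}=v}\sigma_a\,\omega_{\bar a}=0\qquad\text{for all }v\in\mathbb F_2^{k-2}.\tag{4}$$

Take $D$ and $\pi_0,\dots,\pi_D$ from Lemma 1.4. Let $\mu$ be minimal with $2^\mu>2D$, and identify $\mathbb F_2^\mu$ with $\{0,\dots,2^\mu-1\}$ by binary expansion. Put

$$J:=\mathbb F_2^\mu\times\mathbb F_2^3,\qquad Z:=\mathbb F_2^k\times\mathbb F_2^\mu,\qquad K:=|J||Z|=2^{k+2\mu+3}.$$

Then $K$ is a power of four and $K=O(s\log^2s)$. We consider real arrays $g(j,z)$ with rows $j\in J$ and columns $z\in Z$. *Wire* $a$ consists of the columns

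$$z_{a,\tau}:=\big(\pi_{\lfloor\tau/2\rfloor}(a),\ \tau\big),\qquad\tau=1,\dots,2D .$$

Different wires are disjoint. Moreover, $z_{a,2t}+z_{a,2t+1}=(0,1)$. By Lemma 1.4, the vectors $z_{a,2t-1}+z_{a,2t}$ belong to a set $\mathcal G\subseteq Z$ with at most $2D$ elements. Let $Y:=\{(a,0)\in Z:\bar a=0\}$, a subgroup of order four.

**Row rules.** Assign distinct nonzero labels $p(e)\in\mathbb F_2^\mu$ to the vectors $e\in\mathcal G$. Row $(p(e),0)$ is called the *port* of $e$, and it must be invariant under translation by $e$.

Next choose four rows $(0,c)$ with distinct $c\ne0$, called *hubs*:

- the *copy* hub must be constant on each coset of $Y$;
- the *link* hub must be invariant under translation by $(0,1)$;
- the *sum* hub must sum to zero on each coset of $Y$;
- the *idle* hub is unrestricted.

All other rows must vanish.

**Column rules.** Columns that lie on no wire must vanish. Each column $z$ on a wire is assigned a port $(p_z,0)$, a hub $(0,c_z)$ and a sign $\epsilon_z$, and it must satisfy

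$$g\big(j+(p_z,c_z),\,z\big)=\epsilon_z\,g(j,z)\qquad\text{for all }j\in J.\tag{5}$$

The columns $z_{a,2t-1}$ and $z_{a,2t}$ both receive the port of $z_{a,2t-1}+z_{a,2t}$. Hubs and signs are assigned as follows.

| Column $z_{a,\tau}$ | Hub | Sign |
|---|---|---|
| $\tau=1$ | copy | $+1$ |
| $1<\tau<2D$ | link | $+1$ |
| $\tau=2D$, $\sigma_a\ne0$ | sum | $\sigma_a$ |
| $\tau=2D$, $\sigma_a=0$ | idle | $+1$ |

**The arrays that obey the rules.** Let $g$ obey all rules, and let $z$ lie on a wire. Since $p_z\ne0$ and $c_z\ne0$, the only two rows among the ports and hubs whose sum is $(p_z,c_z)$ are $(p_z,0)$ and $(0,c_z)$. Every other row either must vanish or is paired by (5) with a row that must vanish. Hence, for some number $y_z$,

$$g((p_z,0),z)=y_z,\qquad g((0,c_z),z)=\epsilon_zy_z,\qquad g(j,z)=0\ \text{ for all other }j.\tag{6}$$

The port rules give $y_{z_{a,2t-1}}=y_{z_{a,2t}}$, and the link rule gives $y_{z_{a,2t}}=y_{z_{a,2t+1}}$. So $y$ is constant along each wire. By the copy rule, its value on wire $a$ depends only on $\bar a$; call it $\omega_{\bar a}$. The sum hub has the entry $\sigma_a\omega_{\bar a}$ in column $(\pi(a),2D)$, so its rule gives (4).

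Conversely, let $\omega$ satisfy (4). Define $g$ by (6) with $y_z=\omega_{\bar a}$ on wire $a$, and by zero off the wires. The column rules hold by construction. The columns that use the port of $e$ come in pairs $\{z,z+e\}$ with equal values, and those that use the link hub come in pairs $\{z,z+(0,1)\}$ with equal values. The copy and sum rules hold by the definition of $g$ and by (4). Thus the arrays that obey the rules correspond bijectively to the solutions of $E\omega=0$.

**Interval constraints.** Let $h\in\mathbb R^{J\times Z}$ arise from $g$ by transforming each column. Then

$$h(j',z)=\sum_{j}(-1)^{j\cdot j'}g(j,z),\qquad(H_Kh)(j,z')=\frac{|J|}{\sqrt K}\sum_z(-1)^{z\cdot z'}g(j,z).\tag{7}$$

The map $g\mapsto h$ is bijective. By Lemma 1.3, the column rules say precisely that certain entries of $h$ vanish, and the row rules say that certain entries of $H_Kh$ vanish. Give all these entries the interval $[0,0]$.

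The entry $h(0,z_{a,1})$ is not among them, because $\epsilon_{z_{a,1}}=1$. By (6) it equals $2\omega_{\bar a}$, and we give it the interval $[2\omega^-_{\bar a},2\omega^+_{\bar a}]$. All remaining entries receive $[-M,M]$ with $M:=4s\sqrt K$. These last bounds are redundant: a solution of (2) gives $\|h\|_\infty\le4s$, and so $\|H_Kh\|_\infty\le\|h\|_2\le M$.

Therefore $Q$ corresponds bijectively to the solution set of (2), and hence to $P$. As $i_1,\dots,i_\nu$ take the positions $(0,z_{a,1})$, with one slot $a$ for each of the first $\nu$ variables. Each interval can be determined in $O(\log K)$ operations.

**Errors.** Suppose that $h$ violates the intervals by at most $\varepsilon$, and define $g$ by (7). By the inversion formula, deleting the transform coefficients that should vanish changes each entry of a row or column by at most $\delta:=\sqrt K\varepsilon$. Hence each scalar equation in the rules holds up to $4\delta$.

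The derivation of (6) uses at most two such equations per entry. The derivation of (4) uses $O(D)$ of them, and $h(0,z_{a,1})$ is a sum of $|J|$ entries of $g$. Thus the vector $\omega$ read off from the entries $\frac12h(0,z_{a,1})$, with one slot per variable, satisfies (2) up to $O(D+|J|)\delta=s^{O(1)}\varepsilon$. Lemma 2.3 completes the proof. □

*Proof of Theorem 2.1(a).* We represent $Q$ as a set of optimal solutions. Let $q\ge8$ be a power of two and $N:=Kq^2$; the theorem is the case $q=8$. Write $H:=H_N=H_K\otimes H_{q^2}$.

Index $H_{q^2}$ by pairs of vectors in $\mathbb F_2^{\log_2q}$, and let $V:=\{(t,t)\}$ be the diagonal, with indicator vector $\mathbf 1_V$. Then $H_{q^2}\mathbf 1_V=\mathbf 1_V$, and all entries of $H_{q^2}$ in the block $V\times V$ equal $1/q$. We call $\{1,\dots,K\}\times V$ the *comb*, and let $\Pi$ be the coordinate projection onto it. Thus

$$\Pi H\Pi=H_K\otimes\tfrac1q\mathbf 1_V\mathbf 1_V^\top.\tag{8}$$

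**A dual vector.** Define $\varphi_0(t,t):=(-1)^{t_1t_2+t_3}$, and $\varphi_0:=0$ outside $V$. Then

$$(H_{q^2}\varphi_0)(t',t'')=\frac1q\sum_t(-1)^{t_1t_2+t_3+t\cdot(t'+t'')}.$$

This average factors over the coordinates of $t$. The pair $(t_1,t_2)$ contributes $\pm\frac12$, and each other coordinate contributes $0$ or $1$. The coordinate $t_3$ contributes $0$ if $t'=t''$. Hence $\varphi:=\varphi_0+H_{q^2}\varphi_0$ satisfies $H_{q^2}\varphi=\varphi$. It equals $\pm1$ on $V$, with both signs occurring, and $|\varphi|\le\frac12$ outside $V$.

Split the index of $H_K$ into halves $i=(i',i'')$ and put $\alpha_i:=(-1)^{i'\cdot i''}$. Summing over $i'$ first shows that $H_K\alpha=\alpha$. So $f:=\alpha\otimes\varphi$ satisfies $Hf=f$, equals $\pm1$ on the comb, and has $|f|\le\frac12$ elsewhere. For each $i$, both signs occur among the values $f(i,v)$, $v\in V$.

**The right-hand side.** Let $o',o''\in\mathbb R^N$ vanish outside the comb. On the comb, set

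$$\big(o'(i,v),\,o''(i,v)\big):=\begin{cases}(\ell_i,\ r'_i)&\text{if }f(i,v)=1,\\(r_i,\ \ell'_i)&\text{if }f(i,v)=-1.\end{cases}$$

Put $b:=Ho''-o'$ and $\theta:=f^\top b$. For $q=8$, this takes $O(N\log N)=O(s\log^3s)$ operations, and the entries of $b$ are multiples of $N^{-1/2}$ of magnitude $s^{O(1)}$.

If $x=(x',x'')$ satisfies $x'+Hx''=b$, then $Hf=f$ gives

$$\|x\|_1-\theta=\sum_\iota\big(|x'_\iota|-f_\iota x'_\iota\big)+\sum_\iota\big(|x''_\iota|-f_\iota x''_\iota\big).\tag{9}$$

All terms are nonnegative, so $\|x\|_1\ge\theta$. For $h\in Q$, the point

$$x'=h\otimes\mathbf 1_V-o',\qquad x''=o''-(H_Kh)\otimes\mathbf 1_V\tag{10}$$

is feasible, and it makes every term in (9) vanish.

**Recovering $h$.** Conversely, let $x$ be feasible with $\|x\|_1\le\theta+\varepsilon$. By (9), the entries of $x'$ and $x''$ outside the comb have total $\ell_1$-norm at most $2\varepsilon$. On the comb, $f_\iota x'_\iota\ge-\varepsilon/2$ and $f_\iota x''_\iota\ge-\varepsilon/2$.

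Put $y':=x'+o'$ and $y'':=o''-x''$, so that $y'=Hy''$ and $y''=Hy'$. Let $h_i$ be the mean of $y'(i,v)$ over $v\in V$. Since $H_{q^2}\mathbf 1_V=\mathbf 1_V$, the mean of $y''(i,v)$ over $v\in V$ is $(H_Kh)_i$. By (8), $\Pi H\Pi y''=h\otimes\mathbf 1_V$, and therefore

$$\|\Pi y'-h\otimes\mathbf 1_V\|_2=\|\Pi H(I-\Pi)y''\|_2\le2\varepsilon .$$

In the same way, $\|\Pi y''-(H_Kh)\otimes\mathbf 1_V\|_2\le2\varepsilon$. Thus (10) holds up to $2\varepsilon$ in every entry. Using one $v$ of each sign for every $i$, we see that $h$ violates each inequality of $Q$ by at most $3\varepsilon$.

For $\varepsilon=0$, this shows that (10) is a bijection from $Q$ onto the feasible points of norm $\theta$. For each $i\in\{i_1,\dots,i_\nu\}$ choose $v$ with $f(i,v)=1$. Since $\ell_i=0$, the coordinate $x'(i,v)$ equals $h_i$ up to $2\varepsilon$. With these coordinates as $j_1,\dots,j_\nu$, Proposition 2.4 gives universality and the error bound. □

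*Proof of Theorem 2.1(b).* Substituting $u=h-\ell$ turns $Q$ into $\{u\ge0:Uu\le d'\}$, where

$$U:=\begin{pmatrix}I\\H_K\\-H_K\end{pmatrix},\qquad d':=\begin{pmatrix}r-\ell\\r'-H_K\ell\\H_K\ell-\ell'\end{pmatrix}.\tag{11}$$

The $3K\times K$ matrix $U$ depends only on $s$, and $\|U\|_2=\sqrt3$. We will plant $U$ in a facet of the convex hull of the signed columns of $\Psi$.

**The matrix.** Since $\Psi$ has rank $m$, the set $\{y:\|\Psi^\top y\|_\infty\le1\}$ is a polytope. Compute a vertex $y$, and a set $S$ of $m$ linearly independent columns $\psi_j$ with $|\psi_j^\top y|=1$. We may assume $\Psi_S^\top y=\mathbf 1$. Indeed, negating columns in $S$ only negates coordinates of $x$ that will not be read, and it can be undone at the end.

Fix $R\subset S$ with $|R|=3K$. Let $\bar\psi$ be the mean of the columns in $S\setminus R$. As $m\ge6K$,

$$\|\bar\psi\|_2\le\kappa/\sqrt{m-3K}\le\kappa\sqrt{2/m}.$$

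Let $\Pi_0$ be the orthogonal projection onto $\{\Psi_{S\setminus R}\lambda:\mathbf 1^\top\lambda=0\}$, a subspace of codimension $3K+1$. Take any $p$ columns outside $S$ and apply Lemma 1.5 to the vectors $(I-\Pi_0)\psi_j/\kappa$. We obtain a set $T$ of $K$ columns, disjoint from $S$, with

$$\|(I-\Pi_0)\Psi_T\|_2\le\kappa\sqrt{4(4K+1)/p}\le\kappa\sqrt{20K/p}.$$

With $\eta:=1/n$, define $\Phi_S:=\Psi_S$ and

$$\Phi_T:=\Pi_0\Psi_T+\bar\psi\mathbf 1^\top+\eta\,(\Psi_R-\bar\psi\mathbf 1^\top)\,U .$$

The remaining columns of $\Phi$ are those of $\Psi$ multiplied by $1-\eta$. All this takes polynomial time, and $\Phi$ has rank $m$.

We have $\|\Psi_R-\bar\psi\mathbf 1^\top\|_2\le2\kappa$ and $\|\Psi\|_2\le\kappa\sqrt n$. Therefore

$$\|\Phi-\Psi\|_2\le\kappa\Big(\sqrt{20K/p}+\sqrt{2K/m}+\frac{2\sqrt3}{n}+\frac1{\sqrt n}\Big)\le11\,\kappa\sqrt{K/p}.$$

**Universality.** Write $\Phi_T=\Phi_SF$. In the definition of $\Phi_T$, the first two summands involve only columns in $S\setminus R$. The coefficient sums in each column of the three summands are $0$, $1$ and $0$, respectively. Hence the rows of $F$ indexed by $R$ form the matrix $\eta U$, and $\mathbf 1^\top F=\mathbf 1^\top$. It follows that $\Phi^\top y$ equals $1$ on $S\cup T$ and has absolute value at most $1-\eta$ elsewhere.

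Let $\Gamma:=2M\sum_{i,j}|F_{ij}|$, which does not depend on the system to be encoded. Define $x^0\in\mathbb R^S$ by $x^0_R:=\eta d'$ and $x^0_{S\setminus R}:=\Gamma\mathbf 1$. Put $b:=\Phi_Sx^0$ and $\theta:=y^\top b$.

If $\Phi x=b$, then $\|x\|_1\ge(\Phi^\top y)^\top x=\theta$. Equality holds if and only if $x\ge0$ and $x$ vanishes outside $S\cup T$. For $x$ vanishing outside $S\cup T$, the equation $\Phi x=b$ is equivalent to $x_S=x^0-Fx_T$. In particular,

$$x_R=\eta\,(d'-Ux_T).$$

So $x_T\ge0$ and $x_R\ge0$ together say exactly that $x_T+\ell\in Q$. They imply $0\le x_T\le2M\mathbf 1$, and then $x_{S\setminus R}\ge0$ holds by the choice of $\Gamma$.

Consequently, $x\mapsto x_T+\ell$ is a bijection from the feasible points of norm $\theta$ onto $Q$. As $\ell$ vanishes at $i_1,\dots,i_\nu$, Proposition 2.4 shows that $\Phi$ is $s$-universal. Computing $x^0$ takes $O(K\log K)$ operations, and $b$ then requires one product with $\Phi$. □

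Recall that the restricted isometry constant $\delta_k(\Psi)$ is the least $\delta$ such that $\big|\|\Psi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $x$ with at most $k$ nonzero entries.

**Corollary 2.5** *Let $\Psi\in\mathbb Q^{m\times n}$ have rank $m$, with $n\ge2m$, and let $\delta_k(\Psi)\le1$ for some $k\le m$. If $0<\delta\le1$ and $K(s)\le10^{-4}\delta^2k$, then there is an $s$-universal matrix $\Phi$ with $\|\Phi-\Psi\|_2\le\delta/4$ and $\delta_k(\Phi)\le\delta_k(\Psi)+\delta$.*

*Proof.* Splitting into blocks of at most $k$ columns shows that any $m$ columns of $\Psi$ have squared norm at most $2\lceil m/k\rceil\le4m/k$. Apply Theorem 2.1(b) with $p=m$ and a rational $\kappa$ such that $4m/k\le\kappa^2\le5m/k$. This gives $\Delta:=\|\Phi-\Psi\|_2\le11\sqrt{5K/k}\le\delta/4$. On $k$-sparse unit vectors, $\|\Phi x\|_2^2$ and $\|\Psi x\|_2^2$ differ by at most $2\sqrt2\Delta+\Delta^2\le\delta$. □

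For example, let $\Psi$ have independent random entries $\pm m^{-1/2}$, with $m$ a square. For any fixed isometry constant one may then take $k$ of the optimal order $m/\log(n/m)$, with high probability [18]. With $n=2m$, we obtain a single restricted isometry of order proportional to $m$ that encodes all LPs of size up to a constant multiple of $m/\log^2m$.

**Corollary 2.6** *Suppose that an algorithm finds, in time $\mathcal T(N,\varepsilon)$, a feasible point of* (P$_1$) *with additive objective error at most $\varepsilon$, whenever $\Phi=(I,H_N)$ and the entries of $b$ have $O(\log N)$ bits. Let* (LP) *have size $s$, with numerators and denominators bounded by $\Lambda$. Assume that it has an optimal primal-dual pair with entries bounded by a given integer $\rho\ge1$, and put $\bar s:=s+\log_2\rho$. Then a pair whose constraint violations and duality gap are at most $\varepsilon$ can be found in time*

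$$O(\bar s\log^3\bar s)+\mathcal T\big(O(\bar s\log^2\bar s),\ \varepsilon/(s\Lambda\rho)^{O(1)}\big),$$

*plus the time for $O(s)$ multiplications.*

*Proof.* The system $A\xi\le\tau\beta$, $A^\top\zeta\ge\tau c$, $\beta^\top\zeta\le c^\top\xi$, $\rho\tau=1$ has size $O(\bar s)$ and a solution in the unit cube. If $(\xi,\zeta,\tau)$ satisfies it and the cube constraints up to $\delta$, then $(\rho\xi,\rho\zeta)$ has violations and duality gap at most $(\rho+\Lambda)\delta$. Apply Theorem 2.1(a). □

**Remark 2.7** For general $q$, the optimal solutions (10) have at most $2Kq=2\sqrt{KN}$ nonzero entries. Taking $q$ to be a large power of $K$ therefore gives, for every fixed $\epsilon>0$, a polynomial reduction to instances whose optimal solutions all have at most $N^{1/2+\epsilon}$ nonzero entries. The exponent $1/2$ cannot be lowered in Definition 1.1. Nonzero kernel vectors of $(I,H_N)$ have at least $2\sqrt N$ nonzero entries [19], so of any two distinct optimal solutions, one has at least $\sqrt N$.

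## 3 Concluding Remarks

By Corollary 2.6, a solver for the single dictionary $(I,H_N)$ with running time $N^{a}\operatorname{polylog}(N/\varepsilon)$, where $a\ge1$, would solve general LPs with polynomially bounded data and solutions to high accuracy in time $s^{a}\operatorname{polylog}(s/\varepsilon)$. The dimension $N$ in Theorem 2.1(a) is optimal up to the factor $\log^2s$. Indeed, the cube $[0,1]^\nu$ has a description of size $O(\nu)$, while sets of optimal solutions have dimension at most $N$. We do not know whether this factor can be reduced.

The results concern worst-case right-hand sides and do not conflict with the fast recovery of sufficiently sparse vectors. Although the entries of $b$ in Theorem 2.1(a) are short, the exact reduction still uses the a priori bound of Lemma 1.2, through the number $2^{-s'}$. Without a good solution bound it may therefore require very high accuracy. For Theorem 2.1(b) we have proved only the exact correspondence.

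Some perturbation is unavoidable in Theorem 2.1(b). For a matrix whose signed columns are in general position, (P$_1$) has a unique solution for every $b$, so the set of optimal solutions is never a segment. It remains open whether LP can be encoded efficiently, in a suitable approximate sense, in the right-hand side for an unperturbed Gaussian matrix.
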